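\documentclass[onecolumn,11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}\allowdisplaybreaks
\usepackage{algorithm,algorithmicx}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\rk}{rk}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{Optimal Non-monotone Submodular Maximization\\ When Only Feasible Sets Have Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard guarantees for constrained non-monotone submodular maximization assume that the objective is non-negative on every set, including sets that violate the constraint. Even Twin Greedy for a matroid, which never queries an infeasible set, has no constant ratio without this assumption. We ask what can be achieved when the objective is defined, non-negative and submodular on the feasible sets alone.

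We show that the optimal ratio is $4^{-4/3}\approx 0.1575$ for cardinality constraints, knapsack constraints and strongly base orderable matroids. For these matroids, the best prefix of Residual Random Greedy attains this ratio in expectation. For a knapsack, we give a deterministic $4^{-4/3}-\epsilon$ approximation. Any larger constant requires exponentially many queries, even for randomized algorithms under a cardinality constraint. For arbitrary matroids, we give a variant of Twin Greedy with deterministic ratio $1/8-\epsilon$.
\end{abstract}

\section{Introduction}

In constrained submodular maximization, one looks for a feasible set of large value under an objective with diminishing returns. If the objective is not monotone, then adding an element can destroy value, and approximation algorithms need some limit on this damage. The usual limit is that the objective is non-negative on all subsets of the ground set.

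Under this assumption the problem is now well understood. Twin Greedy is a deterministic $1/4$ approximation for a matroid \cite{HCCW20}. Sun, Zhang, Zhang and Zhang \cite{SZZZ22} carried this ratio over to a knapsack and obtained $0.283-o(1)$ for a matroid. Most recently, Chen et al.~\cite{CGLSZ26} characterized the optimal ratio $\chi$ for both constraints, which lies between $0.464$ and $0.471$, and approached it deterministically.

The assumption, however, concerns sets that can never be returned. Twin Greedy is a good illustration. It grows two disjoint independent sets $S_1,S_2$ and queries only independent sets. Yet its analysis rests on the inequality $f(O\cup S_1\cup S_2)\ge0$, where $O$ is optimal, and this union is typically dependent.

A small change to the tight example of \cite{SZZZ22} shows that the inequality is really needed. Consider the matroid on $n$ elements whose only circuit is $\{u_1,u_2\}$. For an independent set $S$, let $f(S)=2$ if $S$ contains $u_1$ or $u_2$, and let $f(S)=|S|$ otherwise. This function is non-negative and submodular on the independent sets. Twin Greedy gives $u_1$ to one twin and $u_2$ to the other. It ends with value $2$, while the optimum is $n-2$.

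This leads to our question: \emph{what is the best ratio when only the feasible sets have values?} In theory, the answer measures how much of the known guarantees comes from a promise about infeasible sets. In practice, such sets may have no meaningful value, as when two options are assigned to one slot. An objective such as utility minus cost may also be non-negative within the budget and negative beyond it.

\subsection{Our Contribution}

Let
\[ \rho=\max_{0\le z\le1}\frac{z-z^4}{3}=4^{-4/3}\approx0.1575, \]
where the maximum is attained at $z=4^{-1/3}$. All our algorithms query feasible sets only and assume nothing about other sets.
\begin{itemize}
\item For a strongly base orderable matroid, we show that the best prefix of Residual Random Greedy \cite{BFNS14} has ratio $\rho$. This class contains the uniform, partition, laminar and transversal matroids.
\item For an arbitrary matroid, we give a deterministic $1/8-\epsilon$ approximation.
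\item For a knapsack constraint, and hence for a cardinality constraint, we give a deterministic $\rho-\epsilon$ approximation.
\item We prove that ratio $\rho+\epsilon$ needs exponentially many queries, both for a cardinality constraint and for a partition matroid. Thus the first and third results are optimal.
\end{itemize}
Non-negativity on infeasible sets is therefore worth a factor $\chi/\rho$, which is almost $3$. For arbitrary matroids we do not determine the optimal ratio, and only place it in $[1/8,\rho]$. Table~\ref{tab:main} summarizes the results.

The main idea is to compare the algorithm with only \emph{half} of an optimal solution. The other half of the remaining capacity is kept free, so that many candidate elements can be added to the comparison set at once without violating the constraint. Non-negativity of that one feasible set bounds their total damage.

\begin{table}[ht]
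\centering\small
\begin{tabular}{cccccc}
\hline
$f\ge0$ on & Constraint & Reference & Ratio & Queries & Type\\ \hline\hline
all sets & Matroid & \cite{HCCW20} & $1/4$ & $\mathcal O(nk)$ & Det\\
all sets & Matroid & \cite{SZZZ22} & $0.283-o(1)$ & $\mathcal O(n^2k^2)$ & Det\\
all sets & Knapsack & \cite{SZZZ22} & $1/4$ & $\mathcal O(n^4)$ & Det\\
all sets & Matroid, knapsack & \cite{CGLSZ26} & $\chi-\epsilon$ & $n^{\mathcal O_\epsilon(1)}$ & Det\\ \hline\hline
feasible sets & SBO matroid & Theorem~\ref{thm:sbo} & $\rho$ & $\mathcal O(nk)$ & Rand\\
feasible sets & Matroid & Theorem~\ref{thm:matroid} & $1/8-\epsilon$ & $\mathcal O_\epsilon(nk)$ & Det\\
feasible sets & Knapsack & Theorem~\ref{thm:knapsack} & $\rho-\epsilon$ & $n^{\mathcal O(1/\epsilon^2)}$ & Det\\ \hline
feasible sets & Cardinality, partition & Theorem~\ref{thm:hard} & $\rho+\epsilon$ & $e^{\Omega_\epsilon(n)}$ needed & Rand\\ \hline
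\end{tabular}
\caption{Results under the two assumptions. Here $n$ is the number of elements, $k$ is the rank, and SBO means strongly base orderable. The last row is a lower bound.}
\label{tab:main}
\end{table}

\subsection{Related Work}

For objectives that are non-negative everywhere, the bounds on $\chi$ quoted above are due to Aggarwal and Du \cite{AD26} and to Aggarwal and Lu \cite{AL26}. Monotone maximization with queries restricted to feasible sets is studied in \cite{Origin26}. Harshaw et al.~\cite{HFWK19} allow negative values for a monotone function minus a linear cost, with a guarantee that scales the two terms differently. We are not aware of an earlier study of the optimal ratio in our model. An easy baseline for a cardinality constraint is to run Twin Greedy with a third of the budget, which gives about $1/12$.

The closest earlier model is that of Ward and \v{Z}ivn\'y \cite{WZ16}. On a partition matroid with unit capacities, our objectives are their functions that are \emph{submodular in every orthant}. They obtain ratio $1/(1+r)$ under the additional assumption of $r$-wise monotonicity. For monotone functions of this kind, the optimal ratio tends to $1/2$ as the parts grow \cite{ITY16}. Our Theorems~\ref{thm:sbo} and~\ref{thm:hard} show that, with no monotonicity assumption, it tends to $\rho$.

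We use several known techniques. Residual Random Greedy and the exchange coupling used to analyze it are from \cite{BFNS14}, where ratio $1/4$ is proved under the usual assumption. Greedily growing disjoint solutions appears in \cite{AKS19,Kuhnle19,HCCW20}, and the version with an independent union is the Split procedure of \cite{BFG19,BF25}. Repeatedly branching over such solutions follows \cite{CK23,CNPK24}. Our enumeration step follows \cite{Sviridenko04,SZZZ22}. The lower bound hides a random optimum, as in \cite{NW78,FMV11,Vondrak13}. The new parts are the analysis within the feasible sets and the hard function that matches it.

\subsection{Organization}

Section~\ref{sec:pre} defines the model and collects four lemmas. Section~\ref{sec:matroid} treats matroids, and Section~\ref{sec:knapsack} treats the knapsack constraint. Section~\ref{sec:hard} proves the lower bound. Section~\ref{sec:conclusion} lists open problems.

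\section{Preliminaries}\label{sec:pre}

Let $N$ be a ground set of $n$ elements. Let $\I\subseteq2^N$ be a non-empty family of \emph{feasible} sets that is closed under taking subsets.

\begin{definition}[Submodularity on Feasible Sets]
A function $f:\I\to\mathbb R$ is submodular on $\I$ if
\[ f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{whenever } S\cup T\in\I. \]
\end{definition}
The usual consequences of submodularity thus hold among the subsets of any one feasible set. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(T\mid S)$ for $f(S\cup T)-f(S)$. For weights $w$ on elements, $w(S)=\sum_{u\in S}w(u)$.

\begin{definition}[Matroid]
The family $\I$ is a matroid if, for all $S,T\in\I$ with $|S|<|T|$, some $u\in T\setminus S$ has $S+u\in\I$. Its members are called independent, and its maximal members are called bases. The matroid is strongly base orderable if for any two bases $Z,Z'$ there is a bijection $g:Z\to Z'$ such that $(Z'\setminus g(T))\cup T$ is a base for every $T\subseteq Z$.
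\end{definition}
Taking $T$ to be a singleton shows that $g$ fixes every element of $Z\cap Z'$. We write $\rk$ for the rank function and $k=\rk(N)$. See \cite{Schrijver03} for background.

\begin{definition}[Knapsack]
For positive costs $c(u)$ and a budget $B$, the knapsack constraint is $\I=\{S: c(S)\le B\}$. Unit costs give a cardinality constraint.
\end{definition}

Our problem is to maximize a function $f:\I\to\mathbb R_{\ge0}$ that is submodular on $\I$, given a value oracle. We write $O$ for an optimal set and $\OPT=f(O)$, and we count value queries. The first lemma shows that these objectives are exactly the restrictions of ordinary submodular functions that are non-negative on $\I$.

\begin{lemma}\label{lem:extend}
Let $f:\I\to[0,C]$ be submodular on $\I$. Setting $f(S)=-3^{|S|}C$ for $S\notin\I$ gives a submodular function on $2^N$.
\end{lemma}
\begin{proof}
We need $f(S+u)+f(S+v)\ge f(S)+f(S+u+v)$ for distinct $u,v\notin S$. This is assumed if $S+u+v\in\I$. Otherwise the left side is at least $-6\cdot3^{|S|}C$, and the right side is at most $C-9\cdot3^{|S|}C$.
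\end{proof}

The next two lemmas are standard, and we state them with the feasibility conditions that they need.

\begin{lemma}\label{lem:damage}
Let $f$ be non-negative and submodular on $\I$. Let $T_1,\dots,T_r$ be pairwise disjoint sets with union $T$, and suppose $R\cup T\in\I$. Then $\sum_{j}f(T_j\mid R)\ge-f(R)$.
\end{lemma}
\begin{proof}
By submodularity the sum is at least $f(T\mid R)$, and $f(R\cup T)\ge0$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $S,Q$ be disjoint with $S\cup Q\in\I$. There are weights $w$ on $Q$ such that $w(Q)=f(Q\mid S)$, $w(Q')\le f(Q'\mid S)$ for all $Q'\subseteq Q$, and $f(o\mid S\cup Q-o)\le w(o)\le f(o\mid S)$ for all $o\in Q$.
\end{lemma}
\begin{proof}
Order $Q$, and let $w(o)$ be the marginal value of $o$ with respect to $S$ and the predecessors of $o$. The equality telescopes, and the inequalities follow from submodularity.
\end{proof}

Both of our optimal algorithms satisfy the following recurrence, which is where $\rho$ comes from.

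\begin{lemma}\label{lem:rec}
Let $h_0,\dots,h_{t-1}\in[0,1/3]$ and $\xi\ge0$. Suppose that $D_0\ge0$, that $V_0\ge\OPT/2-\xi$, and that for $0\le i<t$,
\begin{align}
D_{i+1}&\ge(1-2h_i)D_i+2h_iV_i-\xi,\label{eq:D}\\
V_{i+1}&\ge h_iD_i+(1-3h_i)V_i-\xi.\label{eq:V}
\end{align}
Then
\[ D_t\ge\frac{\OPT}{3}\Big(\prod_{i<t}(1-h_i)-\prod_{i<t}(1-4h_i)\Big)-(t+1)\xi. \]
\end{lemma}
\begin{proof}
Let $(d_i,v_i)$ solve the recurrence with equality and $\xi=0$, starting from $(0,\OPT/2)$. In each line the two coefficients are non-negative and sum to at most $1$. By induction, $D_i\ge d_i-(i+1)\xi$ and $V_i\ge v_i-(i+1)\xi$. Moreover,
\[ d_{i+1}+v_{i+1}=(1-h_i)(d_i+v_i),\qquad 2v_{i+1}-d_{i+1}=(1-4h_i)(2v_i-d_i). \]
The claim follows from $3d_t=2(d_t+v_t)-(2v_t-d_t)$.
\end{proof}

\section{Approximation for Matroid Constraint}\label{sec:matroid}

Section~\ref{sec:rrg} gives the optimal ratio for strongly base orderable matroids. Section~\ref{sec:twin} gives a deterministic algorithm for all matroids.

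\subsection{The Residual Random Greedy Algorithm}\label{sec:rrg}

In this subsection we give each element a parallel dummy copy, which $f$ ignores. A set is independent if it contains no element together with its copy, and replacing the copies by their originals gives an independent set. Exchange bijections lift to the new matroid, so it is still strongly base orderable. By padding $O$ with dummies, we may assume that $O$ is a base.

Algorithm~\ref{alg:rrg} is the algorithm of \cite{BFNS14}, except that it returns the best set it has seen.

\begin{algorithm}[ht]
\caption{Best Prefix of Residual Random Greedy}\label{alg:rrg}
\begin{algorithmic}[1]
\State $S_0\gets\emptyset$.
\For{$i=0$ to $k-1$}
\State Choose $M_i\subseteq N\setminus S_i$ maximizing $\sum_{u\in M_i}f(u\mid S_i)$ subject to $S_i\cup M_i$ being a base.
\State Draw $u_i\in M_i$ uniformly at random and set $S_{i+1}\gets S_i+u_i$.
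\EndFor
\State \Return the best of $S_0,\dots,S_k$, with dummies removed.
\end{algorithmic}
\end{algorithm}

For the analysis, we maintain a set $O_i$, disjoint from $S_i$, such that $S_i\cup O_i$ is a base. Put $O_0=O$. Strong base orderability, applied to $S_i\cup M_i$ and $S_i\cup O_i$, gives a bijection that fixes $S_i$ and so restricts to $g_i:M_i\to O_i$. Put $O_{i+1}=O_i-g_i(u_i)$.

Let $Q_i$ contain each element of $O_i$ independently with probability $1/2$, and define
\[ D_i=\E[f(S_i)],\qquad V_i=\E[f(S_i\cup Q_i)]. \]

\begin{lemma}\label{lem:rrg}
For $0\le i<k$, inequalities \eqref{eq:D} and \eqref{eq:V} hold with $h_i=1/(k-i)$ and $\xi=0$.
\end{lemma}
\begin{proof}
Condition on the first $i$ iterations and drop the index $i$. Thus $D=f(S)$, $V=\E_Q[f(S\cup Q)]$ and $|M|=1/h$. By the choice of $M$ and by submodularity,
\[ \sum_{u\in M}f(u\mid S)\ge\sum_{o\in O_i}f(o\mid S)=2\E_Q\Big[\sum_{o\in Q}f(o\mid S)\Big]\ge2(V-D). \]
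Multiplying by $h$ gives \eqref{eq:D}.

If $u$ is drawn, then $Q_{i+1}$ is distributed as $Q-g(u)$. The comparison set $S\cup Q$ therefore loses $g(u)$ and then gains $u$. The losses satisfy
\[ \sum_{u\in M}\E_Q\big[f(S\cup Q)-f(S\cup Q-g(u))\big]=\E_Q\Big[\sum_{o\in Q}f(o\mid S\cup Q-o)\Big]\le V-D, \]
by Lemma~\ref{lem:linear}.

For the additions, let $T=\{u\in M:g(u)\notin Q\}$. The set $S\cup Q\cup T$ is a base by strong base orderability. For fixed $u$, the event $u\in T$ has probability $1/2$ and is independent of $Q-g(u)$. Hence Lemma~\ref{lem:damage} gives
\[ \sum_{u\in M}\E_Q\big[f(u\mid S\cup Q-g(u))\big]=2\E_Q\Big[\sum_{u\in T}f(u\mid S\cup Q)\Big]\ge-2V. \]
The expected new value is thus at least $V-h(V-D)-2hV$, which is \eqref{eq:V}. Both inequalities are linear, so we may remove the conditioning.
\end{proof}

\begin{theorem}\label{thm:sbo}
For a strongly base orderable matroid, Algorithm~\ref{alg:rrg} returns a set of expected value at least $\rho\cdot\OPT$. It makes $\mathcal O(nk)$ queries, all on independent sets.
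\end{theorem}
\begin{proof}
The case $k=0$ is trivial. If $1\le k\le3$, then $D_1\ge f(\emptyset)+(\OPT-f(\emptyset))/k\ge\OPT/3$.

Let $k\ge4$. Since $f(Q_0)+f(O\setminus Q_0)\ge f(O)$ and the two sets have the same distribution, $V_0\ge\OPT/2$. For $2\le s\le k$, Lemmas~\ref{lem:rec} and~\ref{lem:rrg} with $t=k-s$ give
\[ D_{k-s}\ge\psi(s)\cdot\OPT,\qquad\text{where }\ \psi(s)=\frac13\left(\frac sk-\frac{\binom s4}{\binom k4}\right). \]
If $s$ is binomial with parameters $k$ and $z=4^{-1/3}$, then $\E[\psi(s)]=(z-z^4)/3=\rho$. As $\psi(0)\le\psi(1)\le\psi(2)$, some $s\ge2$ has $\psi(s)\ge\rho$. The output is at least as good as $S_{k-s}$.

Each iteration only needs the values of $S_i$ and of the independent sets $S_i+u$.
\end{proof}

\subsection{The Branching Twin Greedy Algorithm}\label{sec:twin}

In a general matroid, the set $S\cup Q\cup T$ above may be dependent. We instead make two changes to Twin Greedy. First, the \emph{union} of the twins is kept independent. Second, the twins are extended in $r$ alternative ways, all of which are explored. On average, an alternative displaces only a $1/r$ fraction of the optimal value.

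Algorithm~\ref{alg:twin} builds a complete $r$-ary tree whose nodes are pairs of twins.

\begin{algorithm}[ht]
\caption{Branching Twin Greedy (parameter $r\ge2$)}\label{alg:twin}
\begin{algorithmic}[1]
\State Create the root $(\emptyset,\emptyset)$ at depth $0$.
\For{each node $(S_1,S_2)$ of depth less than $2r$}
\State $(S_1^j,S_2^j)\gets(S_1,S_2)$ for $j=1,\dots,r$, and $U\gets S_1\cup S_2$.
\While{some $u\notin U$ has $U+u\in\I$}
\State Among such $u$, all $j$ and $\ell\in\{1,2\}$, choose $(u,j,\ell)$ maximizing $f(u\mid S_\ell^j)$.
\If{$f(u\mid S_\ell^j)\le0$} \textbf{break}\EndIf
\State Add $u$ to $S_\ell^j$ and to $U$.
\EndWhile
\State Make $(S_1^j,S_2^j)$, $j=1,\dots,r$, the children of the node.
\EndFor
\State \Return the best set that occurs in a node.
\end{algorithmic}
\end{algorithm}

For a node, write $A=S_1\cup S_2$ and $\Phi=f(S_1)+f(S_2)$. Define $A^j$ and $\Phi^j$ in the same way for its children. Let $G=\sum_j(\Phi^j-\Phi)$ be the total gain of the \textbf{while} loop.

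\begin{lemma}\label{lem:split}
If $Q$ is disjoint from $A^j$ and $A^j\cup Q\in\I$, then $f(Q\mid S_\ell^j)\le G$ for $\ell=1,2$.
\end{lemma}
\begin{proof}
Let $\gamma_1,\dots,\gamma_p$ be the successive gains of the loop, and put $\gamma_{p+1}=0$. This sequence is non-increasing by submodularity.

For $o\in Q$, let $\tau(o)$ be the largest $i\le p+1$ such that $o$ is not spanned by $A$ together with the first $i-1$ selected elements. The element $o$ was eligible at that point. So the greedy choice, or the stopping rule, gives $f(o\mid S_\ell^j)\le\gamma_{\tau(o)}$.

Since $A\cup Q$ is independent, at most $i$ elements of $Q$ have $\tau(o)\le i$, for each $i\le p$. Therefore $f(Q\mid S_\ell^j)\le\sum_{o\in Q}\gamma_{\tau(o)}\le\sum_i\gamma_i=G$.
\end{proof}

The next lemma measures how much of the optimum remains compatible with $A$.

\begin{lemma}\label{lem:mu}
There is a non-negative function $\mu$, submodular on $\I$, with $\mu(\emptyset)=\OPT$ and the following property. For every $A\in\I$ there is a set $Q$ disjoint from $A$ such that $A\cup Q\in\I$ and $f(Q)\ge\mu(A)$.
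\end{lemma}
\begin{proof}
Take the weights $w$ of Lemma~\ref{lem:linear} for the sets $\emptyset$ and $O$. They are non-negative because $O$ is optimal. List $O=\{o_1,\dots,o_s\}$ by non-increasing weight, put $w(o_{s+1})=0$, and define
\[ \mu(A)=f(\emptyset)+\sum_{i=1}^s\big(w(o_i)-w(o_{i+1})\big)\big(\rk(A\cup\{o_1,\dots,o_i\})-|A|\big). \]
Each term is non-negative and submodular on $\I$, and $\mu(\emptyset)=f(\emptyset)+w(O)=\OPT$.

Scan $o_1,\dots,o_s$, and add an element to $Q$ whenever it is not spanned by $A\cup Q$. Then $Q$ contains exactly $\rk(A\cup\{o_1,\dots,o_i\})-|A|$ of the first $i$ elements. Hence $\mu(A)=f(\emptyset)+w(Q)\le f(Q)$.
\end{proof}

\begin{theorem}\label{thm:matroid}
For every matroid, Algorithm~\ref{alg:twin} is a deterministic $\frac18-\frac1{2r}$ approximation. It makes $r^{\mathcal O(r)}nk$ queries, all on independent sets.
\end{theorem}
\begin{proof}
Fix a node and its $j$-th child, and take $Q$ from Lemma~\ref{lem:mu} for $A^j$. The twins are disjoint and $A^j\cup Q$ is independent, so Lemma~\ref{lem:damage} gives $f(S_1^j\cup Q)+f(S_2^j\cup Q)\ge f(Q)$. Together with Lemma~\ref{lem:split}, this yields
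\begin{equation}\label{eq:twin}
2G\ge\mu(A^j)-\Phi^j.
\end{equation}

Let $\Phi_t$ and $\mu_t$ be the averages of $\Phi$ and $\mu(A)$ over the nodes of depth $t$. Put $h=1/(2r)$, $a=1/(1+h)$ and $b=1-2h$. Apply Lemma~\ref{lem:damage} to $\mu$, with $R=A$ and the sets $A^j\setminus A$. It gives $\mu_{t+1}\ge b\mu_t$, so $\mu_t\ge b^t\,\OPT$. Averaging \eqref{eq:twin} gives $\Phi_{t+1}\ge a(\Phi_t+h\mu_{t+1})$. Since $b\le a^2$,
\[ \Phi_t\ge h\sum_{i=1}^ta^{t-i+1}b^i\cdot\OPT=\frac{1-2h}{1+2h}(a^t-b^t)\cdot\OPT\ge(1-4h)(a^t-a^{2t})\cdot\OPT. \]
We have $a^{2r}\le1/2$, and consecutive powers of $a$ differ by at most $h$. So some $t\le2r$ has $|a^t-1/2|\le h$. Some twin at that depth has value at least
\[ \frac{\Phi_t}{2}\ge\frac12(1-4h)\Big(\frac14-h^2\Big)\OPT\ge\Big(\frac18-h\Big)\OPT. \]
The tree has $r^{\mathcal O(r)}$ nodes, and each needs $\mathcal O(rnk)$ queries.
\end{proof}

\section{Deterministic Approximation for Knapsack Constraint}\label{sec:knapsack}

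For a knapsack, branching achieves the optimal ratio. Half of the remaining budget pays for all $r$ alternatives together, and the analysis reserves the other half for a comparison set. Section~\ref{sec:step} analyzes one step when marginal values are small. Section~\ref{sec:enum} removes that assumption by enumeration.

\subsection{The Half-Budget Greedy Algorithm}\label{sec:step}

Fix a feasible set $E$, a set $N_E\subseteq N\setminus E$ and $\eta\ge0$, such that every $u\in N_E$ has $E+u\in\I$ and $f(u\mid E)\le\eta$. In this subsection, $S$ is a feasible set with $E\subseteq S\subseteq E\cup N_E$. Define
\[ \kappa(S)=\frac{B-c(S)}2,\qquad V(S)=\max\{f(S\cup Q): Q\subseteq N_E\setminus S,\ c(Q)\le\kappa(S)\}. \]
Then $f(S)\le V(S)\le\OPT$. The quantity $V(S)$ is used only in the analysis.

\begin{algorithm}[ht]
\caption{Half-Budget Greedy$(S,N_E,r)$}\label{alg:half}
\begin{algorithmic}[1]
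\State $T_1,\dots,T_r\gets\emptyset$. Write $T=T_1\cup\dots\cup T_r$.
\While{some $u\in N_E\setminus(S\cup T)$ has $c(u)\le\kappa(S)$}
\State Among such $u$ and all $j$, choose $(u,j)$ maximizing $f(u\mid S\cup T_j)/c(u)$.
\If{$f(u\mid S\cup T_j)\le0$} \textbf{break}\EndIf
\If{$c(T)+c(u)>\kappa(S)$} \textbf{break}\label{line:budget}\EndIf
\State $T_j\gets T_j+u$.
\EndWhile
\State \Return $S^j=S\cup T_j$ for $j=1,\dots,r$.
\end{algorithmic}
\end{algorithm}

Every set that Algorithm~\ref{alg:half} queries has cost at most $c(S)+2\kappa(S)=B$.

\begin{lemma}\label{lem:gain}
Let $G=\sum_jf(T_j\mid S)$. If $Q\subseteq N_E\setminus S$ and $c(Q)\le\kappa(S)$, then $f(Q\mid S^j)\le G+\eta$ for every $j$.
\end{lemma}
\begin{proof}
For $u\in T$, let $\gamma(u)>0$ be its gain when it was added, so that $\gamma(T)=G$. If the loop stops in line~\ref{line:budget}, let $u^*$ be the rejected element and $\sigma$ its density. Otherwise let $\sigma=0$. The greedy rule and submodularity give
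\begin{align*}
\gamma(u)&\ge\sigma c(u)&&\text{for }u\in T,\\
f(o\mid S^j)&\le\gamma(o)&&\text{for }o\in Q\cap T,\\
f(o\mid S^j)&\le\sigma c(o)&&\text{for }o\in Q\setminus T.
\end{align*}
Hence $f(Q\mid S^j)\le\gamma(Q\cap T)+\sigma c(Q\setminus T)$, which suffices if $\sigma=0$. Otherwise $c(Q)<c(T)+c(u^*)$, and so
\[ \sigma c(Q\setminus T)\le\sigma c(T\setminus Q)+\sigma c(u^*)\le\gamma(T\setminus Q)+\eta. \qedhere \]
\end{proof}

As $S$ grows, the comparison set has to shrink. The next lemma bounds the resulting loss.

\begin{lemma}\label{lem:shrink}
Let $Q\subseteq N_E\setminus S$ with $S\cup Q\in\I$, and let $\theta\in[0,1]$. Some $Q'\subseteq Q$ has $c(Q')\le\theta c(Q)$ and $f(Q'\mid S)\ge\theta f(Q\mid S)-\eta$.
\end{lemma}
\begin{proof}
Take the weights of Lemma~\ref{lem:linear}, each of which is at most $\eta$. The fractional knapsack problem on $Q$ with capacity $\theta c(Q)$ has value at least $\theta w(Q)$. It has an optimal solution with at most one fractional element, and dropping that element gives $Q'$.
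\end{proof}

\begin{lemma}\label{lem:step}
Let $r\ge2$, $h=1/(2r)$ and $\xi=\eta+8h^2\OPT$. Put $D=f(S)$ and $V=V(S)$, and let $D^+$ and $V^+$ be the averages of $f(S^j)$ and $V(S^j)$ over $j$. Then
\[ D^+\ge(1-2h)D+2hV-\xi,\qquad V^+\ge hD+(1-3h)V-\xi. \]
\end{lemma}
\begin{proof}
Let $Q$ attain $V(S)$. Put $Y_j=f(Q\mid S^j)$, and let $Y$ be the average of the $Y_j$. Both $Q$ and $T$ cost at most $\kappa(S)$, so $S\cup Q\cup T$ is feasible. Lemma~\ref{lem:damage} gives
\begin{equation}\label{eq:top}
D^++Y=\frac1r\sum_jf(S\cup Q\cup T_j)\ge(1-2h)V.
\end{equation}

By Lemma~\ref{lem:gain}, $D^+-D=2hG\ge2h(Y-\eta)$. Substituting \eqref{eq:top} gives
\[ (1+2h)D^+\ge D+2h(1-2h)V-2h\eta. \]
Since $1/(1+2h)\ge1-2h$, we get $D^+\ge(1-2h)D+2h(1-4h)V-\eta$. The first claim follows from $V\le\OPT$.

For the second claim, let $\theta_j=1-c(T_j)/(2\kappa(S))$, with $\theta_j=1$ if $\kappa(S)=0$. Then $\kappa(S^j)=\theta_j\kappa(S)$, and the average of $1-\theta_j$ is at most $h$. By submodularity and the choice of $Q$, we have $Y_j\le f(Q\setminus T_j\mid S)\le V-D$. Lemma~\ref{lem:shrink}, applied to $S^j$ and $Q\setminus T_j$, now gives
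\[ V(S^j)\ge f(S^j)+\theta_jY_j-\eta\ge f(S^j)+Y_j-(1-\theta_j)(V-D)-\eta. \]
Averaging and using \eqref{eq:top}, we obtain $V^+\ge(1-2h)V-h(V-D)-\eta$.
\end{proof}

\subsection{The Main Algorithm for Knapsack Constraint}\label{sec:enum}

Algorithm~\ref{alg:knap} guesses the most valuable elements of $O$, discards the elements whose marginal values remain large, and then branches.

\begin{algorithm}[ht]
\caption{Main Algorithm for Knapsack (parameter $r\ge2$)}\label{alg:knap}
\begin{algorithmic}[1]
\ForAll{feasible $E$ with $|E|\le r^2$}
\State $N_E\gets\{u\notin E: E+u\in\I,\ f(u\mid E)\le f(E)/r^2\}$.
\State Build the tree of depth $r$ with root $E$, using Algorithm~\ref{alg:half} to find the children of each node.
\EndFor
\State \Return the best set in any of the trees.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:knapsack}
Algorithm~\ref{alg:knap} is a deterministic $\rho-7/r$ approximation for a knapsack constraint. It makes $n^{\mathcal O(r^2)}$ queries, all on feasible sets.
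\end{theorem}
\begin{proof}
If $|O|\le r^2$, then $O$ is one of the roots. Otherwise, order $O$ greedily by marginal value, and let $E$ consist of its first $r^2$ elements. For $o\in O\setminus E$, the value $f(o\mid E)$ is at most each of the first $r^2$ gains, and these gains sum to at most $f(E)$. Hence $O\setminus E\subseteq N_E$. We use Section~\ref{sec:step} with $\eta=f(E)/r^2$, so that $\xi\le3\,\OPT/r^2$.

Let $D_t$ and $V_t$ be the averages of $f$ and $V$ at depth $t$ of this tree. Lemma~\ref{lem:shrink} with $S=E$, $Q=O\setminus E$ and $\theta=1/2$ gives $V_0\ge\OPT/2-\eta$. Put $z_t=(1-h)^t$. Since $0\le1-4h\le(1-h)^4$, Lemmas~\ref{lem:rec} and~\ref{lem:step} give
\[ D_t\ge\Big(\frac{z_t-z_t^4}{3}-\frac6r\Big)\OPT\qquad\text{for }t\le r. \]
As $z_r\le e^{-1/2}<4^{-1/3}$, some $z_t$ with $t\le r$ is within $h$ of $4^{-1/3}$. The function $(z-z^4)/3$ is $1$-Lipschitz on $[0,1]$, so $D_t\ge(\rho-7/r)\OPT$ for this $t$.

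There are $n^{\mathcal O(r^2)}$ trees. Each has $\mathcal O(r^r)$ nodes, and each node needs $\mathcal O(rn^2)$ queries.
\end{proof}

\section{A Tight Lower Bound}\label{sec:hard}

We now show that $\rho$ cannot be improved. Our objective depends only on the fraction $u$ of the capacity filled by a hidden set and the fraction $v$ filled by other elements. In Section~\ref{sec:rrg}, the comparison set moves along the line $u=(1-v)/2$. To make that analysis tight, we take a function that is linear in $u$ on one side of this line. On the other side it is linear in $v$ and vanishes when the capacity is exhausted.

On $\Delta=\{(u,v):u,v\ge0,\ u+v\le1,\ u<1\}$, write $z=1-v$ and define
\[ J(u,v)=\begin{cases}
\dfrac{z-z^4}{3}+u\cdot\dfrac{4z^3-1}{3}, & u\le z/2,\\[8pt]
(z-u)\cdot\dfrac{1+16u^3}{3}, & z/2\le u\le1/2,\\[8pt]
(z-u)\cdot\dfrac{u}{1-u}, & u\ge1/2.
\end{cases} \]

\begin{lemma}\label{lem:J}
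The function $J$ is non-negative and continuously differentiable on $\Delta$. Both partial derivatives are non-increasing in both variables. Moreover, $J_u(0,v)=J_v(0,v)$ and $J(0,v)\le\rho$ for all $v\in[0,1]$.
\end{lemma}
\begin{proof}
In the first region,
\[ J_u=\frac{4z^3-1}{3},\qquad J_v=\frac{4z^3-1}{3}-4uz^2, \]
and $J(0,v)=(z-z^4)/3$. This proves the last sentence of the lemma.

On the line $z=2u$, the first two formulas both give
\[ J=\frac{u+16u^4}{3},\qquad J_u=\frac{32u^3-1}{3},\qquad J_v=-\frac{1+16u^3}{3}. \]
At $u=1/2$, the factors $(1+16u^3)/3$ and $u/(1-u)$ both have value $1$ and derivative $4$. So $J$ is continuously differentiable. In the three regions, the triple $(J_{uu},J_{uv},J_{vv})$ equals, respectively,
\[ \big(0,\,-4z^2,\,-4z(z-2u)\big),\quad\big(32u(z-2u),\,-16u^2,\,0\big),\quad\Big(\frac{-2v}{(1-u)^3},\,\frac{-1}{(1-u)^2},\,0\Big). \]
Every entry is non-positive in its region, which proves the monotonicity of the partial derivatives.

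The last two formulas are non-negative because $z\ge u$. The first is linear in $u$, and it is non-negative at $u=0$ and at $u=z/2$.
\end{proof}

\begin{theorem}\label{thm:hard}
For every $\epsilon>0$ there is $\beta>0$ such that, for infinitely many $n$, no randomized algorithm making at most $e^{\beta n}$ queries has ratio $\rho+\epsilon$ in expectation. This holds for a cardinality constraint and for a partition matroid with unit capacities. It remains true if $f$ is submodular on all of $2^N$, is non-negative on $\I$, and may be queried everywhere.
\end{theorem}
\begin{proof}
Let $q\ge4$ be an integer, let $\delta=1/q$, and let $k$ be a multiple of $q^2$. The ground set consists of $k$ parts of size $2q^2$, so $n=2q^2k$. The family $\I$ consists either of the sets of size at most $k$, or of the sets with at most one element in each part. Let $P$ contain one uniformly random element of each part, chosen independently.

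\textbf{The instance.} For $x,y\ge0$ with $x+y\le1$, define
\[ H(x,y)=\begin{cases}J(0,x+y),&x\le\delta^2,\\ J(x-\delta^2,\,y+\delta^2),&x\ge\delta^2,\end{cases}
\qquad f_P(S)=H\Big(\frac{|S\cap P|}{k},\frac{|S\setminus P|}{k}\Big). \]
Since $J_u(0,\cdot)=J_v(0,\cdot)$, the function $H$ is continuously differentiable. By Lemma~\ref{lem:J}, it is non-negative, and both of its partial derivatives are non-increasing in both variables. A marginal value of $f_P$ is an integral of one of these derivatives, so $f_P$ is submodular on $\I$. From $H(0,0)=0$ and $\nabla H(0,0)=(1,1)$ we also get $f_P\le1$.

A subset of $P$ of size $(1-\delta)k$ is feasible, and therefore
\[ \OPT\ge J(1-\delta-\delta^2,\,\delta^2)=\frac{1-\delta-\delta^2}{1+\delta}\ge1-2\delta. \]

\textbf{Indistinguishability.} Let $f_0(S)=J(0,|S|/k)$, which is at most $\rho$. We have $f_P(S)=f_0(S)$ whenever $|S\cap P|\le\delta^2k$. For a fixed $S\in\I$, the number $|S\cap P|$ is a sum of $k$ independent indicators, and its mean is at most $\delta^2k/2$. Hoeffding's inequality gives
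\[ \Pr[f_P(S)\ne f_0(S)]\le e^{-\delta^4k/2}. \]
Extend $f_P$ and $f_0$ by Lemma~\ref{lem:extend} with $C=1$. They then agree on every infeasible set.

Consider an algorithm that makes at most $L$ queries. Fix its random bits and run it on $f_0$. With probability at least $1-(L+1)e^{-\delta^4k/2}$ over $P$, the two functions agree on all its queries and on its output. In that event, its run on $f_P$ is identical and returns value at most $\rho$. Averaging over the random bits, there is a fixed $P$ for which its ratio is at most
\[ \frac{\rho+(L+1)e^{-\delta^4k/2}}{1-2\delta}. \]
Choose $q$ so that $\rho/(1-2\delta)<\rho+\epsilon/2$, and put $\beta=\delta^6/8$. If $L\le e^{\beta n}=e^{\delta^4k/4}$, the ratio is below $\rho+\epsilon$ for all large $k$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

When only feasible sets have values, the optimal ratio for non-monotone submodular maximization is $4^{-4/3}$ under cardinality, knapsack and strongly base orderable matroid constraints. For the first two constraints, randomness does not improve this threshold.

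The main remaining question is the ratio for arbitrary matroids, which lies between $1/8$ and $4^{-4/3}$. We also do not know whether a deterministic algorithm can approach $4^{-4/3}$ for partition matroids. Finally, one may assume non-negativity on all sets that exceed the budget by a factor of at most $\lambda$. It would be interesting to find the optimal ratio as a function of $\lambda$, and to decide whether it tends to $\chi$.

\begin{thebibliography}{99}\small
\bibitem{AD26} V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{AL26} V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
\bibitem{AKS19} G. Amanatidis, P. Kleer and G. Sch\"afer. Budget-feasible mechanism design for non-monotone submodular objectives: offline and online. In \emph{EC}, 2019.
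\bibitem{BF25} N. Buchbinder and M. Feldman. Extending the extension: deterministic algorithm for non-monotone submodular maximization. arXiv:2409.14325.
\bibitem{BFG19} N. Buchbinder, M. Feldman and M. Garg. Deterministic $(1/2+\epsilon)$-approximation for submodular maximization over a matroid. In \emph{SODA}, 2019.
\bibitem{BFNS14} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. In \emph{SODA}, 2014.
\bibitem{CGLSZ26} S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{CK23} Y. Chen and A. Kuhnle. Approximation algorithms for size-constrained non-monotone submodular maximization in deterministic linear time. In \emph{KDD}, 2023.
\bibitem{CNPK24} Y. Chen, A. Nath, C. Peng and A. Kuhnle. Discretely beyond $1/e$: guided combinatorial algorithms for submodular maximization. In \emph{NeurIPS}, 2024.
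\bibitem{FMV11} U. Feige, V. Mirrokni and J. Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.} 40(4), 2011.
\bibitem{HCCW20} K. Han, Z. Cao, S. Cui and B. Wu. Deterministic approximation for submodular maximization over a matroid in nearly linear time. In \emph{NeurIPS}, 2020.
\bibitem{HFWK19} C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In \emph{ICML}, 2019.
\bibitem{ITY16} S. Iwata, S. Tanigawa and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In \emph{SODA}, 2016.
\bibitem{Kuhnle19} A. Kuhnle. Interlaced greedy algorithm for maximization of submodular functions in nearly linear time. In \emph{NeurIPS}, 2019.
\bibitem{NW78} G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.} 3(3), 1978.
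\bibitem{Origin26} \emph{The origin matters: optimal approximation for monotone submodular maximization with feasible queries.} arXiv:2612.41940.
\bibitem{Schrijver03} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SZZZ22} X. Sun, J. Zhang, S. Zhang and Z. Zhang. Improved deterministic algorithms for non-monotone submodular maximization. arXiv:2208.14388.
\bibitem{Sviridenko04} M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Oper. Res. Lett.} 32(1), 2004.
\bibitem{Vondrak13} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.} 42(1), 2013.
\bibitem{WZ16} J. Ward and S. \v{Z}ivn\'y. Maximizing $k$-submodular functions and beyond. \emph{ACM Trans. Algorithms} 12(4), 2016.
\end{thebibliography}

\end{document}
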